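# Edge Allocation Within Polylogarithmic Factors: Hidden Gaussian Models on Augmented Trees and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hidden variables and cycles make Gaussian graphical models more expressive, but they also make it hard to choose edges and parameters. We give approximation algorithms that make both choices together. The input is an arbitrary positive definite covariance and a budget of edges. The output is a model whose Kullback–Leibler divergence from the target is at most $1+\epsilon$ times that of every model within the budget. It exceeds the budget by a factor of at most $\epsilon^{-1}\operatorname{polylog}(n/\epsilon)$, where $n$ is the problem size. We prove this for a given tree augmented by extra edges between arbitrary nodes. We also prove it for any given graph excluding a fixed minor, such as a planar graph, with limits on both the total edge cost and the number of edges at each node. The algorithms take polynomial time in exact arithmetic, and the second is randomized.**

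**We also show that, on a graph with no $K_h$ minor, the ranks of a covariance across cuts determine which edge allocations realize it exactly, up to a factor $O(h\log^5 n)$. The linear dependence on $h$ in this characterization is necessary.**

***Index Terms*—Canonical correlations, Gaussian processes, graph minors, graphical models, hidden variables, multiscale, stochastic realization.**

## I. Introduction

Estimation of a large Gaussian process usually begins by replacing its covariance with a structured approximation. Graphical models with hidden variables are a natural choice, since a few hidden variables can account for correlations among many distant samples. The cost of using such a model depends on its state dimensions and on the number and placement of its edges.

Sudderth, Wainwright, and Willsky [1] showed that exact means and error variances remain inexpensive when a few edges are added to a tree. They also gave an example in which three such edges greatly improve a multiscale model. Their paper ends with the *edge allocation problem*: determine how many extra edges a process requires and, more generally, how hidden structure should be selected when accuracy must be traded against cost.

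There are two obstacles. The possible placements are exponentially numerous, and even for a fixed placement, fitting a model with hidden variables is a nonconvex problem. In this paper, we show that on augmented trees and on graphs excluding a fixed minor, a polylogarithmic increase in the budget overcomes both.

### A. Modeling Across a Cut

Consider a scalar nearest-neighbor field on an $L\times L$ grid, with all couplings nonzero. The covariance between its left and right halves has rank $L$. A tree model that joins these halves by one edge must therefore carry $L$ variables on that edge. The grid distributes the same dependence over $L$ edges of rank one.

This suggests dividing the modeling problem in two. We first decide how much dependence to retain across each cut in a nested family of cuts, which is a statistical problem. We then distribute that dependence over the available edges, which is a routing problem. The main task is to show that little is lost at either stage, even in comparison with models that have no nested structure.

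### B. Outline of Contributions

Section II defines the model classes and reviews earlier work. Section III analyzes a sweep of canonical correlation truncations. The sweep yields a lower bound on the divergence of *every* competing model, and this bound guides a search over edge placements.

Section IV treats a given tree with edge ranks at most $d$, plus $E$ extra scalar edges placed anywhere. We match the best such model to within a factor $1+\epsilon$ in divergence, using tree ranks $O(\epsilon^{-1}d\log^3(n/\epsilon))$ and $O(\epsilon^{-1}E\log^2(n/\epsilon))$ extra edges (Theorem 1).

Section V treats a given graph with no $K_h$ minor. We first prove an exact realization theorem (Theorem 2). Our main result then achieves the factor $1+\epsilon$ while exceeding node and cost budgets by a factor $O(\epsilon^{-1}h\log^6(n/\epsilon))$ (Theorem 3). No assumption is made on treewidth, on the conditioning of the target, or on how well it can be modeled.

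## II. Hidden Gaussian Graphical Models

### A. Allocations and Cut Ranks

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $N\ge2$ nodes. Node $s$ carries a visible vector $x_s$ of dimension $n_s\ge0$, so purely hidden nodes are allowed. Let $n=N+\sum_s n_s$. All Gaussian distributions have mean zero and positive definite covariance, and $D(P\|Q)$ is the Kullback–Leibler (KL) divergence between those with covariances $P$ and $Q$.

A *hidden model* on $\mathcal G$ is a Gaussian vector $(z_s)_{s\in\mathcal V}$ in which $x_s$ is a subvector of $z_s$, and whose inverse covariance $J$ satisfies $J_{s,t}=0$ for distinct nonadjacent nodes. A block $J_{s,t}$ of rank $r$ is a sum of $r$ couplings between scalar variables, so we count it as $r$ scalar edges.

An *allocation* is a nonnegative vector $c\in\mathbb R^{\mathcal E}$. We write $c(\partial A)$ for its sum over edges with exactly one end in $A$, and $c(\partial s)$ when $A=\{s\}$. The *cut rank* of a covariance $Q$ of $x$ is
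$$r_Q(A)=\operatorname{rank}Q_{A,\mathcal V\setminus A}.$$

**Definition 1:** $\mathcal M(c)$ is the set of covariances of $x$ in hidden models with $\operatorname{rank}J_{s,t}\le c_{st}$ on every edge. $\mathcal R(c)$ is the set of covariances $Q$ with $r_Q(A)\le c(\partial A)$ for every $A\subset\mathcal V$.

**Proposition 1:** $\mathcal M(c)\subset\mathcal R(c)$. Moreover, every member of $\mathcal M(c)$ has a model with allocation $c$ and $\dim z_s\le n_s+c(\partial s)$.

*Proof:* With $B=\mathcal V\setminus A$, block inversion gives
$$\operatorname{Cov}(z_A,z_B)=-J_{A,A}^{-1}J_{A,B}\operatorname{Cov}(z_B).\tag{1}$$
This matrix has the rank of $J_{A,B}$, which is at most $c(\partial A)$, and it contains $Q_{A,B}$.

For the second claim, $z_s$ is coupled to its neighbors through at most $c(\partial s)$ linear functions. Choose coordinates at $s$ that begin with $x_s$ and continue until these functions are spanned. Integrating out the remaining coordinates changes only $J_{s,s}$. □

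Since cut ranks are at most $n$, replacing each $c_e$ by $\min(c_e,n)$ leaves $\mathcal R(c)$ unchanged.

By *polynomial time* we mean a number of steps polynomial in $n$ and $1/\epsilon$. A step is an elementary real operation, a random draw, a singular value decomposition, or the solution of a linear or convex quadratic program of polynomial size. All steps are performed exactly.

### B. Existing Modeling Methods

Canonical correlations underlie stochastic realization on chains [2] and on multiscale trees [3], [4]. Decompositions of the KL divergence for multiscale models are studied in [5]. Our sweep belongs to this tradition. What we add is the comparison with arbitrary competing models, and the resulting rule for state dimensions.

Without hidden variables, the best tree can be found exactly [6], as can the best model with a given observed feedback vertex set [7]. For hidden feedback nodes, [7] uses alternating optimization. The convex method of [8] recovers a sparse model with a few hidden variables under identifiability conditions. These results do not compare a fitted hidden model with the global optimum for an arbitrary target.

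The closest guarantees of that kind concern trees and the Frobenius norm. For tree networks of $q$ tensors, [9] obtains relative error $1+\epsilon$ after enlarging ranks by roughly $q/\epsilon$. For hierarchically semiseparable matrices, [10] obtains a logarithmic error factor.

The condition defining $\mathcal R(c)$ is a weighted form of the graph-induced rank structure of [11]. It characterizes state-space representations of matrices on trees [12]. Its quantum analogue, the area law, does not imply an efficient description in general [13], although a converse has been obtained for a generic class of two-dimensional fermionic Gaussian states [14].

Our construction also borrows several tools. Routing uses Räcke's hierarchies [15], [16]. Spreading a hierarchical computation over a mesh goes back to circuit layout [17] and appears for tensor networks in [18]. The use of excluded minors to force intersections among paths follows Biswal, Lee, and Rao [19]. The allocation search combines the round-or-cut principle [20] with the relaxation method for linear inequalities [21].

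## III. Fitting a Covariance to a Hierarchy

A *hierarchy* $\mathcal H$ is a rooted tree of subsets of $\mathcal V$, called *clusters*. The root is $\mathcal V$, the leaves are the singletons, and each nonleaf cluster is partitioned by its two or more children. There are fewer than $2N$ clusters.

### A. The Canonical Correlation Sweep

Given jointly Gaussian vectors $v$ and $z$, separate invertible changes of coordinates make both white and make their cross-covariance diagonal, with entries $1>\rho_1\ge\rho_2\ge\cdots\ge0$. The new coordinates are the *canonical variates*. Pad the sequence with zeros, and put
$$I_i=-\tfrac12\log(1-\rho_i^2),\qquad \tau(k)=\sum_{i>k}I_i .$$

**Lemma 1:** Let $p$ and $q$ be Gaussian densities for $(v,z)$, with $\operatorname{rank}\operatorname{Cov}_q(v,z)\le r$. Let $y$ consist of the first $k$ canonical variates of $v$ under $p$. Then, with $\tau$ computed under $p$,
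$$D(p_{v,z}\|q_{v,z})-D(p_{y,z}\|q_{y,z})\ge\tau(k+r).\tag{2}$$

*Proof:* Let $u$ contain the remaining canonical variates of $v$. By the chain rule, the left side equals $\mathbb E_p\log[p(u|y,z)/q(u|y,z)]$.

By the identity (1), the $(v,z)$ block of the inverse covariance of $q$ has rank at most $r$. Hence $q(u|y,z)$ depends on $z$ only through $Bz$, for some $B$ with at most $r$ rows. Among conditional densities with this property, $p(u|y,Bz)$ minimizes the expectation. The left side of (2) is therefore at least the difference of mutual informations
$$I_p(u;z\,|\,y)-I_p(u;Bz\,|\,y).$$

Under $p$, distinct canonical pairs are independent. Given $y$, the canonical correlations of $u$ and $z$ are thus $\rho_{k+1},\rho_{k+2},\ldots$, and the first term equals $\tau(k)$.

Replacing $z$ by $Bz$ multiplies the whitened conditional cross-covariance by a matrix with at most $r$ orthonormal columns. This leaves at most $r$ nonzero singular values and increases none. The second term is therefore at most $I_{k+1}+\cdots+I_{k+r}$. □

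The sweep maintains a vector of active variables, initially $x\sim\mathcal N(0,P)$. It visits the nonroot clusters one at a time, children before parents. At cluster $S$ it proceeds as follows.

1. Let $v_S=x_s$ if $S=\{s\}$. Otherwise, let $v_S$ collect the vectors $y_X$ of the children $X$ of $S$.
2. Let $\bar v_S$ collect all other active variables, and compute the quantities $I_{S,i}$ and $\tau_S$ for the pair $(v_S,\bar v_S)$.
3. Choose $k_S\le\dim v_S$. Keep the first $k_S$ canonical variates of $v_S$, denoted $y_S$, and deactivate the others, denoted $u_S$.

Let $v_{\mathcal V}$ be the final active vector. The map from $x$ to $(v_{\mathcal V},(u_S)_S)$ is linear and invertible. Define $\widehat Q$ to be the covariance of $x$ when $v_{\mathcal V}$ keeps its distribution under $P$, while the $u_S$ are standard normal and independent of it and of each other.

**Proposition 2:** For any choice of the $k_S$, we have $r_{\widehat Q}(S)\le k_S$ for every nonroot cluster, and
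$$D(P\|\widehat Q)=\sum_S\tau_S(k_S).\tag{3}$$
Furthermore, every covariance $Q$ satisfies
$$D(P\|Q)\ge\sum_S\tau_S\big(k_S+r_Q(S)\big),\tag{4}$$
$$D(P\|Q)\ge\max_S\tau_S\big(r_Q(S)\big).\tag{5}$$

*Proof:* Undo the changes of coordinates from the root downward. Then $x_S$ is a linear function of $y_S$ and of the $u_X$ with $X\subseteq S$. Both $y_S$ and $x_{\mathcal V\setminus S}$ are functions of $v_{\mathcal V}$ and the other $u_X$. Under $\widehat Q$, the covariance across $S$ therefore factors through $y_S$, which proves the rank bound.

In the new coordinates, the target density is $p(v_{\mathcal V})\prod_Sp(u_S|y_S,\bar v_S)$. The fitted density is $p(v_{\mathcal V})\prod_Sp(u_S)$. Their divergence is $\sum_SI_p(u_S;y_S,\bar v_S)$, which is (3).

Now apply the same linear maps to $x\sim\mathcal N(0,Q)$. Since $v_S$ is a function of $x_S$ and $\bar v_S$ is a function of $x_{\mathcal V\setminus S}$, their cross-covariance has rank at most $r_Q(S)$. The divergence between the two distributions of the active variables starts at $D(P\|Q)$ and remains nonnegative. By Lemma 1, it decreases by at least $\tau_S(k_S+r_Q(S))$ at $S$. This proves (4).

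Just before $S$ is visited, that divergence is at most $D(P\|Q)$. By Lemma 1 with $k=0$, it is also at least $\tau_S(r_Q(S))$. This proves (5). □

The bound (4) is a sum over all clusters, just as the error (3) is. A comparison of individual terms will therefore give a global guarantee.

### B. Choosing the State Dimensions

Fix $0<\epsilon<1$, and set
$$\theta=\epsilon/3,\qquad K=\Big\lceil\frac4\theta\Big(3+\log\frac{2N}\theta\Big)\Big\rceil .$$
We stop adding variates when the tail $\tau_S$ begins to decay slowly. If that never happens, the tail soon becomes negligible.

**Proposition 3:** Given $P$, a hierarchy, and an allocation $c$, one can compute in polynomial time a covariance $\widehat Q$ and a vector $a\in[0,2/\theta]^{\mathcal E}$ such that:

(i) $r_{\widehat Q}(S)\le Kc(\partial S)$ for every cluster;

(ii) $a^Tc\le1/2$;

(iii) if $Q\in\mathcal R(c^*)$ and $a^Tc^*\le1$, then $D(P\|\widehat Q)\le(1+\epsilon)D(P\|Q)$.

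*Proof:* Put
$$\beta_S=\max\{4c(\partial S),\theta\},\qquad \bar k_S=\lceil\beta_S\rceil+\Big\lceil\frac{\beta_S}\theta\log\frac{2N}\theta\Big\rceil .$$
During the sweep, let $k_S$ be the least $k$ with $0\le k<\bar k_S$ and
$$\beta_SI_{S,k+1}\le\theta\,\tau_S(k).\tag{6}$$
If such a $k$ exists, call $S$ *regular*. Otherwise take $k_S=\bar k_S$. Condition (6) holds at $k=\dim v_S$, so this choice is admissible.

If $\beta_S=\theta$, then (6) holds at $k=0$. If $\beta_S>\theta$, then $\bar k_S\le(\beta_S/\theta)(3+\log(2N/\theta))\le Kc(\partial S)$. This proves (i).

For regular $S$, let $\lambda_S=I_{S,k_S+1}$. Let $S_0$ maximize $\tau_S(\lceil\beta_S\rceil)$ over all nonroot clusters. Define $a$ by the linear form
$$a^Tc'=\frac{\sum_{S\text{ regular}}\lambda_S\,c'(\partial S)}{\sum_{S\text{ regular}}\lambda_S\beta_S}+\frac{c'(\partial S_0)}{\beta_{S_0}},\tag{7}$$
omitting the first term if its denominator vanishes. The bounds $\beta_S\ge\theta$ and $\beta_S\ge4c(\partial S)$ give $a_e\le2/\theta$ and (ii).

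For (iii), split the sum (3) as $\ell_1+\ell_2$, where $\ell_1$ comes from the regular clusters. Both terms of (7) are at most one at $c^*$. Since $\tau_S(k_S+r)\ge\tau_S(k_S)-r\lambda_S$, inequalities (4) and (6) give
$$D(P\|Q)\ge\ell_1-\sum_{S\text{ regular}}\lambda_Sc^*(\partial S)\ge\ell_1-\sum_{S\text{ regular}}\lambda_S\beta_S\ge(1-\theta)\ell_1 .$$

At any other cluster, the failure of (6) gives $\tau_S(k+1)\le(1-\theta/\beta_S)\tau_S(k)$ for all $k<\bar k_S$. Hence $\tau_S(\bar k_S)\le\frac{\theta}{2N}\tau_S(\lceil\beta_S\rceil)$. Because $r_Q(S_0)\le\beta_{S_0}$, inequality (5) yields
$$\ell_2\le\theta\,\tau_{S_0}(\lceil\beta_{S_0}\rceil)\le\theta D(P\|Q).$$
Finally, $(1-\theta)^{-1}+\theta\le1+\epsilon$. □

### C. Searching Over Allocations

Suppose the fitted covariance is not competitive with some member of $\mathcal R(c^*)$. Then $a$ separates $c$ from $c^*$, and so tells us where to move edges. Let $\mathcal C\subset[0,n]^{\mathcal E}$ be a polytope containing zero, described by a linear program of polynomial size. Let $\mathcal H(c)$ be any hierarchy computable from $c$ in polynomial time.

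> **Algorithm 1.** Set $c=0$ and $\gamma=\theta^2/(8|\mathcal E|)$. Repeat the following steps $\lfloor2|\mathcal E|n^2/\gamma\rfloor+1$ times.
>
> 1) Apply Proposition 3 to $c$ and $\mathcal H(c)$, and record $(c,\widehat Q)$.
>
> 2) Replace $c$ by the Euclidean projection of $c+\gamma a$ onto $\mathcal C$.
>
> Return the recorded pair with the smallest $D(P\|\widehat Q)$.

**Proposition 4:** Algorithm 1 returns $c\in\mathcal C$ and $\widehat Q$ such that $r_{\widehat Q}(S)\le Kc(\partial S)$ for all $S\in\mathcal H(c)$, and
$$D(P\|\widehat Q)\le(1+\epsilon)D(P\|Q)\quad\text{for all }c^*\in\mathcal C\text{ and }Q\in\mathcal R(c^*).$$

*Proof:* Fix $c^*\in\mathcal C$. In any round with $a^Tc^*>1$,
$$\|c+\gamma a-c^*\|^2\le\|c-c^*\|^2-\gamma+\frac{4|\mathcal E|\gamma^2}{\theta^2}=\|c-c^*\|^2-\frac\gamma2 .$$
Projection onto $\mathcal C$ does not increase the distance to $c^*$. The squared distance is initially at most $|\mathcal E|n^2$, so some round has $a^Tc^*\le1$. Proposition 3(iii) applies to that round, and the returned covariance is at least as accurate. □

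## IV. Trees with Few Extra Edges

### A. From Cut Ranks to Hidden Models

It remains to turn $\widehat Q$ into a model with few edges. We begin with a nondegenerate form of multiscale realization.

**Proposition 5:** Given a covariance $Q$ and a hierarchy, one can compute in polynomial time a recursion
$$v_S=A_Sy_S+\omega_S,\qquad \dim y_S\le r_Q(S),\tag{8}$$
that generates $x\sim\mathcal N(0,Q)$ from the root downward. Here $y_{\mathcal V}$ is empty, $v_{\{s\}}=x_s$, and at a nonleaf cluster $v_S$ collects the children's states $y_X$. The noises $\omega_S$ are independent, with positive definite covariances.

*Proof:* See the Appendix. □

From now on, $y_S$ and $v_S$ refer to (8).

**Definition 2:** A *wiring* of (8) assigns each coordinate of each $y_S$ to a node, with $y_{\{s\}}$ assigned to $s$. For every nonleaf $S$, it also specifies the following walks in $\mathcal G$:

- a *row* starting at the node of each coordinate of $y_S$;
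- $\dim v_S$ further rows, starting anywhere, which will carry noise;
- a *column* starting at the node of each coordinate of $v_S$.

Every row of $S$ must share a node with every column of $S$. Walks of length zero are allowed.

**Proposition 6:** Suppose the walks of a wiring traverse each edge $e$ a total of $c'_e$ times. Then $Q\in\mathcal M(c')$, and a model can be computed in time polynomial in $n$ and the total length of the walks.

*Proof:* See the Appendix. □

### B. Allocating the Extra Edges

Let $\mathcal T$ be a tree on $\mathcal V$, and let $\mathcal G$ be the complete graph. For an integer $d\ge0$, the *excess* of an allocation is the positive part of $c-d\mathbf 1_{\mathcal T}$. Let $\mathcal A(d,E)$ be the union of $\mathcal M(c)$ over allocations with total excess at most $E$. These are the models obtained from a tree of edge rank $d$ by adding $E$ scalar edges anywhere.

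**Theorem 1:** Given $P\succ0$, $\mathcal T$, integers $d,E\ge0$, and $0<\epsilon<1$, a deterministic polynomial-time algorithm constructs a model with covariance $\widehat Q\in\mathcal A(d',E')$, where
$$d'=O\big(\epsilon^{-1}d\log^3(n/\epsilon)\big),\qquad E'=O\big(\epsilon^{-1}E\log^2(n/\epsilon)\big),$$
such that $D(P\|\widehat Q)\le(1+\epsilon)D(P\|Q)$ for every $Q\in\mathcal A(d,E)$.

*Proof:* Each subtree $S$ has a centroid $s(S)$, whose removal leaves components of size at most $|S|/2$. Define a hierarchy by taking these components and $\{s(S)\}$ as the children of $S$. Its depth $g$ is $O(\log N)$. At most $g$ tree edges leave any component, since at most one leads to the centroid of each ancestor.

Run Algorithm 1 with this hierarchy, taking $\mathcal C$ to be the allocations in $[0,n]^{\mathcal E}$ with total excess at most $E$. Propositions 1 and 4 give the divergence bound. If $f$ is the excess of the returned allocation, each component $X$ satisfies
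$$r_{\widehat Q}(X)\le Kdg+Kf(\partial X).$$

Apply Proposition 5 to $\widehat Q$. Place $y_S$ at $s(S)$, and let every row of $S$ be the trivial walk at $s(S)$. The columns for the child $\{s(S)\}$ are trivial as well. For any other child $X$, send up to $Kdg$ columns from $s(X)$ to $s(S)$ along the tree. Send the remainder, at most $Kf(\partial X)$, along the direct edge.

The tree paths at any one depth are edge-disjoint, so tree paths use each edge at most $Kdg^2$ times in all. Each edge leaves at most $2g$ clusters, so there are at most $2KgE$ direct columns. Proposition 6 completes the proof. □

The constructed model is suited to the algorithms of [1]. A scalar coupling $uv^T$ in $J_{s,t}$ is removed by adding the rank-one positive semidefinite matrix generated by $(u,-v)$. The model therefore has a cutting matrix of rank at most $E'$. By [1, Th. 5], tree-preconditioned conjugate gradient terminates within $E'+1$ iterations.

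Theorem 1 also certifies when edges are needed. If its output has divergence greater than $(1+\epsilon)\delta$, then no member of $\mathcal A(d,E)$ achieves divergence $\delta$.

## V. Graphs with an Excluded Minor

The preceding construction may join distant nodes and concentrate many edges at a centroid. We now require the model to use only the edges of a given graph, and we limit the number of scalar edges at every node.

Throughout this section, $\mathcal G$ has no $K_h$ minor, where $K_h$ is the complete graph on $h$ nodes. We may assume $3\le h\le N+1$. Planar graphs satisfy the condition with $h=5$. Adding $k$ nodes with arbitrary long-range links to a planar graph gives $h=k+5$.

### A. Intersections of Random Paths

Fix a distribution $\mu$ on $\mathcal V$. For each ordered pair in its support, fix a distribution on paths from the first node to the second. A *random path* is obtained by drawing two endpoints independently from $\mu$ and then drawing a path between them.

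We use the theorem of Kostochka [22] and Thomason [23]: for an absolute constant $C_0$, every graph of average degree at least $C_0h\sqrt{\log h}$ has a $K_h$ minor.

**Lemma 2:** There is an integer $b=O(h\sqrt{\log h})$, depending only on $h$, with the following property. Two independent batches, each of $b$ independent random paths, share a node with probability at least $1/20$.

*Proof:* Let $m$ be the least multiple of four with $m\ge\max\{20,2C_0h\sqrt{\log h}\}$, and put $b=m+1$. Draw nodes $s_1,\dots,s_b$ and $t_{ij}=t_{ji}$, for $i\ne j$, independently from $\mu$. Given these, independently draw paths $\Pi_{ij}$ from $s_i$ to $t_{ij}$. A *conflict* is a pair of labels $(i,j),(k,l)$ such that $i\neq k$, $(k,l)\ne(j,i)$, and $\Pi_{ij}$ meets $\Pi_{kl}$.

We claim that there are always $m^2/8$ conflicts with no label in common. Otherwise, a maximal family of such conflicts involves fewer than $m^2/4$ labels. Delete the corresponding edges $\{i,j\}$ from the complete graph on $\{1,\dots,b\}$. The remaining graph has average degree at least $m/2$, and hence a $K_h$ minor. Repeatedly deleting vertices of degree at most one preserves this minor. Call the resulting graph $F$. By maximality, there are no conflicts among the labels of its edges.

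For an edge $\{i,j\}$ of $F$ with $i<j$, the node $s_i$ is not on $\Pi_{ji}$, because it lies on some $\Pi_{il}$ with $l\ne j$. Truncate $\Pi_{ij}$ just before it first meets $\Pi_{ji}$. For each vertex $i$ of $F$, take the union of its paths over the incident edges of $F$. These unions are connected and pairwise disjoint, and they are adjacent whenever their indices are adjacent in $F$. Thus $F$ is a minor of $\mathcal G$, a contradiction. The claim follows.

Now let each $i$ independently choose a uniform partner $\pi(i)\ne i$. Put $Z_i=\Pi_{i,\pi(i)}$, unless $\pi(\pi(i))=i$, in which case let $Z_i$ be a fresh random path. Given $\pi$, the $Z_i$ use distinct draws, so they are independent random paths.

Condition instead on all the $\Pi_{ij}$, and fix $m^2/8$ conflicts as in the claim. For one such conflict, consider the event
$$\pi(i)=j,\quad\pi(k)=l,\quad\pi(j)\ne i,\quad\pi(l)\ne k .$$
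It has probability at least $(1-2/m)m^{-2}$ and implies that $Z_i$ meets $Z_k$. Two such events involve four distinct labels, so they occur together with probability at most $m^{-4}$. By the Bonferroni inequality, some two of the $Z_i$ meet with probability at least
$$\frac{0.9}8-\frac1{128}>\frac1{10}.$$

Assign the $Z_i$ to two groups by fair coins. The groups share a node with probability at least $1/20$. Completing each group to $b$ paths with fresh draws can only increase this probability. □

### B. Exact Realization

We use the routing theorem of Harrelson, Hildrum, and Rao [16], which builds on [15]. For a graph with integer capacities $c$, one can compute a hierarchy of depth $O(\log N)$, in time polynomial in $N$ and the total capacity, with the following property.

> Suppose that, for each cluster $S$, the demands between pairs of nodes separated by $S$ total at most $c(\partial S)$. Then all demands can be routed simultaneously by a fractional flow that places $O(\log^2N\log\log N)\,c_e$ on each edge $e$.

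We call this a *routing hierarchy* for $c$. Rational capacities are handled by scaling, and disconnected graphs one component at a time. The flow can be found by linear programming.

**Proposition 7:** Let $c\in[0,n]^{\mathcal E}$ have entries that are multiples of $1/q$, for a positive integer $q$. Suppose $r_Q(S)\le\kappa\,c(\partial S)$ on a routing hierarchy for $c$, where $\kappa\ge1$. For any edge costs $w\ge0$, one can construct a model with covariance $Q$ and allocation $c'$ satisfying
$$c'_e\le\Lambda\lceil c_e\rceil,\qquad c'(\partial s)\le\Lambda\lceil c(\partial s)\rceil,\qquad w^Tc'\le\Lambda\,w^Tc,\tag{9}$$
where $\Lambda=O(\kappa h\log^5n)$. The expected time is polynomial in $n$ and $q$.

*Proof:* We construct a random wiring of (8).

*The flow.* For a cluster $X$ and $s\in X$, let $\sigma_X(s)$ be the capacity joining $s$ to $\mathcal V\setminus X$. Extend $\sigma_X$ by zero outside $X$. For nonleaf $S$, let $T_S$ be the sum of $\sigma_X$ over the children of $S$. Then $\sigma_S\le T_S$. If $T_S=0$, there is nothing to wire at $S$. Otherwise, let $\mu_S$ be $T_S$ normalized to total mass one.

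Consider the demand $\sum_ST_S(s)\mu_S(t)$ from $s$ to $t$. Only strict ancestors $S$ of a cluster $X$ contribute demand across $X$. Each contributes at most
$$2\sum_{s\in X}T_S(s)\le2c(\partial X),$$
because $X$ lies within a single child of $S$. There are $O(\log N)$ ancestors. These demands can therefore be routed with load $O(\log^3N\log\log N)c_e$. Decomposing the flow gives a distribution on simple paths for each pair with positive demand. For $s=t$, we use the trivial path.

*The walks.* Place each coordinate of $y_X$ independently at a node drawn in proportion to $\sigma_X$. For each coordinate of $v_S$, start one noise row at its node. The expected number of walks of $S$ starting at $s$ is then at most
$$\kappa\sigma_S(s)+2\kappa T_S(s)\le3\kappa T_S(s).$$

Each walk makes $2bR$ *hops*, with $b$ as in Lemma 2 and $R=O(\log n)$ chosen below. A hop draws a new destination from $\mu_S$ and follows a path drawn from the flow. The even-numbered hops of a walk are independent random paths, which we divide into $R$ batches of size $b$.

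*Intersections.* Call a batch *good* if an independent batch meets it with probability at least $1/40$. By Lemma 2, a batch is good with probability at least $1/40$. A given row and column therefore fail to meet with probability at most $2(39/40)^R$. There are polynomially many pairs, so a suitable $R=O(\log n)$ makes all of them meet with probability at least $0.9$.

*Loads.* Fix a hop index. The expected number of hops from $s$ to $t$ with this index is at most $3\kappa\sum_ST_S(s)\mu_S(t)$. Their expected load on $e$ is thus at most $\lambda c_e$, where $\lambda=O(\kappa\log^3n\log\log n)$. We may assume $\lambda\ge\log n$.

Within each of the three kinds of walk in Definition 2, the hops with this index are independent. Each adds at most one to $c'_e$ and at most two to $c'(\partial s)$. Chernoff's bound shows that their total contributions are $O(\lambda c_e+\log n)$ and $O(\lambda c(\partial s)+\log n)$, respectively. By a union bound, this holds for all edges, nodes, and hop indices with probability at least $0.9$. Edges with $c_e=0$ are never used.

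Summing over hop indices gives the first two bounds in (9), with $\Lambda=O(bR\lambda)=O(\kappa h\log^5n)$. Markov's inequality gives the third with probability at least $0.9$. We repeat the experiment until all requirements hold, and then apply Proposition 6. □

**Theorem 2:** If $\mathcal G$ has no $K_h$ minor, then every integer allocation $c$ satisfies
$$\mathcal M(c)\subset\mathcal R(c)\subset\mathcal M(\Lambda_0c),\qquad\Lambda_0=O(h\log^5n).$$

*Proof:* The first inclusion is Proposition 1. For the second, cap the entries of $c$ at $n$ and apply Proposition 7 with $q=\kappa=1$. □

### C. Approximate Modeling Under a Budget

A *budget* consists of positive integers $d_s$, edge costs $w\ge0$, and a limit $W\ge0$. An allocation is *within the budget* if
$$c(\partial s)\le d_s\quad\text{for all }s,\qquad w^Tc\le W.\tag{10}$$
By Proposition 1, the first condition limits the hidden dimension at each node. The second can represent total edge length. With $w=0$ on a spanning tree and $w=1$ elsewhere, it limits the number of extra scalar edges, which may be far smaller than $N$.

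**Theorem 3:** Let $\mathcal G$ have no $K_h$ minor. Given $P\succ0$, a budget, and $0<\epsilon<1$, a randomized algorithm constructs in expected polynomial time a hidden model on $\mathcal G$ with the following properties.

(i) Its covariance $\widehat Q$ satisfies
$$D(P\|\widehat Q)\le(1+\epsilon)D(P\|Q)$$
for every allocation $c^*$ within the budget and every $Q\in\mathcal R(c^*)$. In particular, this holds for every $Q\in\mathcal M(c^*)$.

(ii) Its allocation satisfies $c'(\partial s)\le\Lambda d_s$ and $w^Tc'\le\Lambda W$, and node $s$ has at most $\Lambda d_s$ hidden variables, where
$$\Lambda=O\big(\epsilon^{-1}h\log^6(n/\epsilon)\big).$$

*Proof:* Let $\mathcal C$ be the subset of $[0,n]^{\mathcal E}$ defined by (10). Put $q=2K|\mathcal E|$. For $c\in\mathcal C$, let $\tilde c=\lfloor qc\rfloor/q$, and let $\mathcal H(c)$ be a routing hierarchy for $\tilde c$. Run Algorithm 1. Proposition 4 gives (i), and returns $c$ with $r_{\widehat Q}(S)\le Kc(\partial S)$ on $\mathcal H(c)$.

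If $r_{\widehat Q}(S)\ne0$, then $c(\partial S)\ge1/K$, and so
$$\tilde c(\partial S)\ge c(\partial S)-\frac1{2K}\ge\frac12c(\partial S).$$
Thus $r_{\widehat Q}(S)\le2K\tilde c(\partial S)$ for every cluster. Apply Proposition 7 to $\tilde c$ with $\kappa=2K$. Since $\tilde c\le c$ is within the budget, (9) gives the allocation bounds. Proposition 1 gives the bound on hidden dimensions. □

Suppose $P$ is a nonsingular sample second-moment matrix. Then $D(P\|Q)$ is the amount by which the average log-likelihood of $Q$ falls below that of the best unrestricted zero-mean Gaussian. Theorems 1 and 3 therefore come within a factor $1+\epsilon$ of the smallest such loss attainable within the original budget, whatever the source of the data.

### D. Dependence on the Excluded Minor

**Proposition 8:** There are arbitrarily large 3-regular graphs with no $K_h$ minor, where $h=O(\sqrt N)$, on which the factors $\Lambda_0$ in Theorem 2 and $\Lambda$ in Theorem 3 must be $\Omega(h)$.

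*Proof:* Take 3-regular expanders [24], in which each set $A$ has at least $\alpha\min(|A|,N-|A|)$ boundary edges for a fixed $\alpha>0$. Since there are only $3N/2$ edges, some $K_h$ with $h=O(\sqrt N)$ is excluded. Let every $n_s=1$. For the constant allocation $c=\lceil1/\alpha\rceil$, the set $\mathcal R(c)$ contains every covariance. Either theorem must then realize every covariance exactly.

By Proposition 1, models with $c'(\partial s)\le d'$ at all nodes are described by at most $\frac52N(d'+1)^2$ real parameters. The visible covariance is a smooth function of them. Its image has measure zero unless $\frac52N(d'+1)^2\ge N(N+1)/2$. Hence $d'=\Omega(\sqrt N)$. □

This limitation concerns comparison with $\mathcal R(c)$. It does not rule out a better algorithm that competes only with $\mathcal M(c)$.

## VI. Discussion

We have given approximate solutions to the edge allocation problem of [1] for augmented trees and for graphs excluding a fixed minor. In both cases, the placement of edges and the parameters of the hidden model are chosen together, for an arbitrary positive definite target. The central fact is inequality (4): one sweep of canonical correlation truncations bounds the error of every model in terms of its cut ranks.

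The results have several limitations. They enlarge the budget, and we have not shown that a polynomial-time algorithm must do so. The base tree or candidate graph is part of the input. The guarantees are asymptotic and assume exact arithmetic, and we have not tested the algorithms numerically. In particular, the construction in the Appendix copies variables with very little noise, so its inverse covariance may be poorly conditioned.

The most important remaining case is that of graphs with large clique minors, such as three-dimensional lattices. Proposition 8 shows that cut ranks alone cannot give a polylogarithmic guarantee on all graphs, so a general solution would need to detect finer structure in the target covariance.

## Appendix

### A. Proof of Proposition 5

Visit the nonroot clusters, children before parents, starting from $x\sim\mathcal N(0,Q)$. We maintain a nondegenerate Gaussian distribution on the active variables. Its rank across each unvisited cluster $S$ will be at most $r_Q(S)$.

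At $S$, express $v=v_S$ and the other active variables $z$ in canonical coordinates. Let $\rho_1,\dots,\rho_r$ be the nonzero correlations, so that $r\le r_Q(S)$. Replace $v$ by the vector $y=y_S$ with entries
$$y_i=\sqrt{\rho_i}\,z_i+\sqrt{1-\rho_i}\,\zeta_i,\qquad i\le r,$$
where the $\zeta_i$ are fresh standard normals. The pair $(y,z)$ is nondegenerate.

The original distribution of $(v,z)$ is recovered from $(y,z)$ by setting
$$v_i=\sqrt{\rho_i}\,y_i+\sqrt{1-\rho_i}\,\zeta_i'\quad(i\le r),\qquad v_i=\zeta'_i\quad(i>r),$$
with fresh standard normals $\zeta_i'$. In the original coordinates, this has the form (8) with positive definite noise covariance.

The distribution of $z$ is unchanged, and $\operatorname{Cov}(y,z)$ is a left multiple of $\operatorname{Cov}(v,z)$. Every unvisited cluster either contains $S$ or is disjoint from it, so its cut rank does not increase. At the end, let $\omega_{\mathcal V}$ have the distribution of the active vector. Reversing the steps gives the recursion. □

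### B. Proof of Proposition 6

We generate the variables from the root downward, each as a linear function of earlier variables plus independent nondegenerate noise. At a leaf $\{s\}$, equation (8) involves only variables at $s$ and is used as it stands.

Consider a nonleaf cluster, and write its equation as $v=Ay+\omega$ with $\Sigma=\operatorname{Cov}(\omega)\succ0$. Place an independent standard normal $\xi_i$ at the start of the $i$th noise row. Let $B$ be a lower triangular matrix and let $\eta>0$, both to be chosen. For each row and column, fix one meeting point.

Along each row, copy the starting variable from node to node, adding independent noise of variance $\eta$ at every step. Traverse each column backward, maintaining a running sum. At each node of column $j$, form a new variable by adding to the incoming sum the row copies that meet the column there. These copies are weighted by the corresponding entries in row $j$ of $[A\ \ B]$. Then copy the result to the next node. Each of these operations also adds independent noise of variance $\eta$. The final sum is $v_j$.

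The resulting joint density is nondegenerate. Its only factors involving two different nodes are the copying factors, each of which contributes one scalar coupling. Hence $\operatorname{rank}J_{s,t}\le c'_{st}$.

It remains to make the covariance exact. The output equals $Ay$ plus independent noise with covariance
$$BB^T+\eta\,\Gamma(B),\qquad\Gamma(B)=\Gamma_0+\sum_i(B_iB_i^T)\circ\Gamma_i .$$
Here $B_i$ is column $i$ of $B$, and $\circ$ is the entrywise product. The matrix $\Gamma_0\succeq0$ accounts for the columns and the rows carrying $y$, and does not depend on $B$. If noise row $i$ meets column $j$ after $p_{ij}$ steps, then $\Gamma_i(j,j')=\min(p_{ij},p_{ij'})$. Each $\Gamma_i$ is a covariance matrix, so $\Gamma(B)\succeq0$.

We must solve
$$\sum_i(B_iB_i^T)\circ(\mathbf 1\mathbf 1^T+\eta\Gamma_i)=\Sigma-\eta\Gamma_0.\tag{11}$$
Since $B$ is lower triangular, this can be done one column at a time, as in Cholesky factorization. After the earlier columns are subtracted, the $(i,i)$ equation determines $B_{ii}^2$. The $(j,i)$ equations then determine $B_{ji}$ for $j>i$. The procedure succeeds provided each value obtained for $B_{ii}^2$ is positive, which is true at $\eta=0$.

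Let $L\ge1$ bound the lengths of the walks, and put
$$\eta_0=\frac{\lambda_{\min}(\Sigma)}{2(\operatorname{tr}\Gamma_0+L\operatorname{tr}\Sigma)} .$$
Whenever the procedure succeeds with $0\le\eta\le\eta_0$, equation (11) gives $BB^T\preceq\Sigma$. Therefore $\operatorname{tr}\Gamma(B)\le\operatorname{tr}\Gamma_0+L\operatorname{tr}\Sigma$, and
$$BB^T=\Sigma-\eta\Gamma(B)\succeq\tfrac12\lambda_{\min}(\Sigma)I .$$
It follows that every $B_{ii}^2$ is at least $\lambda_{\min}(\Sigma)/2$.

Each $B_{ii}^2$ depends continuously on $\eta$ as long as the earlier ones are positive. None can therefore be the first to reach zero on $[0,\eta_0]$. The procedure succeeds at $\eta=\eta_0$, and the model reproduces (8) exactly. □
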